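\documentclass[oneside,english]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem{obs}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Markovian Interdiction on Planar Networks]{Markovian Network Interdiction on Planar Networks:\\ A Polynomial-Time Approximation Scheme for One Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Network Interdiction, Markov Chain, Unreactive Evader, Planar Graph, Approximation Scheme}

\begin{abstract}
In Unreactive Markovian Evader Interdiction (UME), sensors are bought under a budget in order to detect evaders that follow Markov chains. The greedy algorithm has ratio $1-1/e$, and on general networks the problem is APX-hard even for one evader. This paper gives a randomized polynomial-time approximation scheme for one evader on a planar network, where the target counts as a node of the network. The source distribution, transition probabilities, edge efficiencies and sensor costs are arbitrary. The algorithm cuts the network along random trajectories of the evader himself. With two evaders the planar problem is APX-hard, so the scheme stops at the right number of evaders.
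\end{abstract}

\maketitle

\section{Introduction}

Network interdiction asks where to put a limited number of sensors in order to detect an evader who travels through a network. A typical case is a set of checkpoints on a road map, facing a driver whose starting point and turns are known only in distribution. Road maps are close to planar, and many hard problems can be approximated arbitrarily well on planar graphs. The usual methods, however, need an objective that is local or is governed by shortest paths. Here two distant sensors compete for the same evader, and he may cross any given separator many times.

In Unreactive Markovian Evader Interdiction (UME) \cite{GHP} (see also \cite{BKX}) the evader starts from a distribution $\mathbf a$ on a directed network $G(V,E)$. He moves by a transition matrix $\mathbf M$ until he reaches a target $t$. A sensor on edge $(i,j)$, indicated by $r_{ij}=1$, detects each passage with probability $d_{ij}$. The goal is to maximize the probability $J$ that he does not arrive undetected. When the inverse exists,
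\[
J=1-\left(\mathbf a\left[\mathbf I-(\mathbf M-\mathbf M\odot\mathbf r\odot\mathbf d)\right]^{-1}\right)_t ,
\]
where $\odot$ is the entrywise product. We allow each sensor its own nonnegative cost, with total budget $B$. In node interdiction a sensor at $i$ detects each departure from $i$ with probability $d_i$. With several evaders the objective is a weighted average of their values of $J$.

The objective is submodular, so for unit costs the greedy algorithm has ratio $1-1/e$ \cite{GHP}. Gutfraind and Ahmadizadeh \cite{GA} used the Four Color Theorem to prove NP-hardness for two evaders. They asked for the complexity of the one-evader case and for efficient algorithms. Johnson and Gutfraind \cite{JG} proved NP-hardness for one evader and solved the budgeted problem on paths and cycles. One evader is APX-hard even on acyclic networks: this case contains linear threshold influence maximization on acyclic graphs, which is APX-hard \cite{LT}. We know of no published ratio above $1-1/e$ for planar networks.

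The next section shows that for one evader on a planar network every ratio below $1$ can be reached in randomized polynomial time. Planarity refers to the underlying undirected graph, including $t$. The chain may have cycles and need not be reversible. Section 3 shows that a second evader makes the problem APX-hard.

The proof borrows from several sources. Recursive separation by a few paths with a few portals each comes from \cite{LipT,AGKKW,Thorup}. We replace shortest paths by random walks, and obtain portals from the upcrossing inequality of Dubins \cite{Dubins}. The description of hitting probabilities by potentials is classical \cite{KSK}. Lemma \ref{lem:three} is a filling argument in the style of \cite{Gromov}, and Claim \ref{cl:thin} uses Wilson's algorithm \cite{Wilson} and a form of Fomin's identity \cite{Fomin}.

\section{UME with $1$ evader has an approximation scheme on planar networks}

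The algorithm is a dynamic program over a recursive decomposition of logarithmic depth. To run in polynomial time, it must describe the effect of all earlier separators on a region with $O(\log n)$ bits in total. Two facts make this possible. By planarity, almost all old separators act on a region through a constant number of linear parameters. Also, a sensor is very close to only a few separators. Hence positions on a separator must be given exactly only where a relatively large error in probability is affordable.

Throughout, $\eps$ is smaller than a suitable absolute constant and $O(\cdot)$ hides absolute constants. The $\ell_1$ norm is $\|\cdot\|$, and $|\mu|$ is the mass of a measure $\mu$.

A \emph{standard instance} has a plane triangulation $\Gamma$ on $V\cup\{t\}$, with $n=|V|$, and a chain $P$ that moves along edges of $\Gamma$ and is absorbed at $t$ almost surely. It also has a source measure $a$ on $V$, node costs in $[0,\infty]$, and a budget. The objective is
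\[
f(Q)=\sum_v a(v)\Pr\nolimits_v(\text{the walk visits }Q).
\]
Let $\pi(y)$ be the expected number of visits to $y$, with starting points weighted by $a$. We require, for a given number $N$,
\[
a(v)\ge1\ \text{ for all }v\in V,\qquad \textstyle\sum_v\pi(v)\le N,\qquad \OPT\ge n/(2\eps).
\]

\begin{lem}\label{lem:std}
One-evader UME on a planar network reduces in polynomial time, with a loss of a factor $1-O(\eps)$, to a standard instance in which $N$ is polynomial in $1/\eps$ and the number of nodes.
\end{lem}

\begin{proof}
Evaders who never reach $t$ add a nonnegative constant to $J$, and conditioning on reaching $t$ gives a Markov chain on the same network. Divert a fraction $d_{ij}$ of the traffic on $(i,j)$ through a new node, which carries the cost of the sensor. A node sensor with $d_i<1$ becomes a pendant node, entered from $i$ with probability $d_i$ and leading back to $i$. Nodes that represent no sensor get infinite cost. It now suffices to maximize $f$.

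Let $\omega$ be the best value of one affordable node; we may assume $\omega>0$. Add $\eps\omega/n$ to each $a(v)$. This changes $f$ by at most $\eps\omega$, and $f(Q)\le2n\omega$ for affordable $Q$.

The flows $\phi(v,v')=\pi(v)P(v,v')$ and $\phi(t,v)=a(v)$ form a circulation. Let $u(v)$ be the probability of visiting $Q$ from $v$, with $u(t)=0$. On every arc
\begin{equation}\label{eq:current}
\phi(v,v')\,|u(v)-u(v')|\le2f(Q).
\end{equation}
This is clear for $v=t$. Otherwise let $\bar u$ be the minimum of $u$ and the constant $(u(v)+u(v'))/2$. Then $\bar u-P\bar u$ is nonnegative, is at least $P(v,v')|u(v)-u(v')|/2$ at $v$, and has $\pi$-weighted sum $a\cdot\bar u\le f(Q)$.

Contract all arcs with tail in $V$ and flow above $F=100n^4\omega/\eps$, and delete loops. A contracted node gets the least cost of its members. The contracted circulation defines a planar instance, with objective $f'$. Let $Q$ be affordable. By \eqref{eq:current}, $u$ is within $2nf(Q)/F$ of a function $\hat u$ that is constant on the contracted classes, equals $1$ on $Q$ and vanishes at $t$. Let $g$ be the probability of visiting $Q$ in the reversal of the contracted circulation. Reversal preserves the objective, so $g$ satisfies \eqref{eq:current} with $f'$. For any function $z$, conservation of flow gives
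\[
\sum\phi(v,v')\,g(v)\,(z(v)-z(v'))=\sum\phi(v,v')\,z(v')\,(g(v')-g(v)).
\]
The left side is $f(Q)$ for $z=u$, and the right side is $f'(Q)$ for $z=\hat u$. Therefore
\[
|f(Q)-f'(Q)|\le(n+1)^2\cdot\frac{2nf(Q)}{F}\cdot2f'(Q)\le\eps f'(Q).
\]
Finally divide all flows by $\eps\omega/n$ and triangulate. Instances with fewer than three nodes are solved directly.
\end{proof}

By enlarging $N$, assume that $L=\log_2N$ is a power of two and is sufficiently large in terms of $\eps$. Put
\[
\ell=\lceil L^{1/3}\rceil,\qquad\eta=L^{-6},\qquad\eta_0=L^{-8}.
\]

For $A\subseteq V$, let $\Theta_A(x,y)$ be the expected number of visits to $y$ before leaving $A$, starting from $x$, divided by $\pi(y)$. Write $\Theta=\Theta_V$ and $\Theta_A(x,\mu)=\sum_y\Theta_A(x,y)\mu(y)$. Since $a\ge1$, we have $\Theta\le1$. For $\mu\ge0$ the \emph{potential} $\Theta_A(\cdot,\mu)$ is a supermartingale along the walk killed outside $A$. If $\mu$ is supported on $Q$ and $X_Q$ is the first node of $Q$ visited, then
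\begin{equation}\label{eq:pot}
\textstyle\sum_va(v)\Theta(v,\mu)=|\mu|,\qquad\Theta(v,\mu)=\E_v[\Theta(X_Q,\mu);\ Q\text{ is visited}].
\end{equation}
Let $u$ be the probability of visiting an optimal set. Then $\mu^*=\pi\cdot(u-Pu)$ is a measure on that set with $\Theta(\cdot,\mu^*)=u\le1$ and $|\mu^*|=\OPT$. The algorithm will look for a heavy measure with affordable support and potential at most about $1$.

The \emph{backward walk} moves from $v$ to $v'\in V$ with probability $\pi(v')P(v',v)/\pi(v)$, and otherwise stops. In either direction and from any start, the expected length of a walk is at most $N$, so its second moment is at most $2N^2$.

\begin{lem}\label{lem:rev}
Let $\mathcal X$ be a set of finite trajectories in $V$ that is closed under reversal. Suppose that from every start, the walk in one direction has an initial segment in $\mathcal X$ with probability at most $q$. Then in the other direction this probability is at most $2N^2\sqrt q$.
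\end{lem}

\begin{proof}
The probability of a trajectory, multiplied by $\pi$ of its start, is the same in both directions. In the first direction, the expected number of initial segments in $\mathcal X$ is at most $\sqrt{2N^2q}$ by Cauchy--Schwarz. Sum over the starts and use $\pi\ge1$ and $\sum\pi\le N$.
\end{proof}

The next lemma supplies the portals. Here $\osc$ means maximum minus minimum.

\begin{lem}\label{lem:flat}
Let $0<\theta\le\delta\le1/100$. Let $M_k(y)$ be finitely many nonnegative supermartingales with $u_k=\sum_yM_k(y)\le1$. Let $\bar M(y)$ be $M(y)$ clipped to a given interval $[c_y,c_y/\theta^2]$, where $c_y>0$. Call a time interval $I$ \emph{flat} if
\[
\textstyle\sum_y\osc_I\bar M(y)\le30\delta\,(\min_Iu+\theta).
\]
There is $T=O(\delta^{-2}\log^2(1/\theta))$ such that for every integer $j\ge0$, time can be cut into $1+jT$ flat intervals, except with probability $2^{-j}\min(1,u_0\theta^{-5})$.
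\end{lem}

\begin{proof}
Add $u$ as one more coordinate, clipped to $[\theta,1/\theta]$. Cover $[c_y/2,c_y/\theta^2]$ by $H=O(\delta^{-1}\log(1/\theta))$ consecutive ranges $[b,(1+\delta)b]$. Let $C_y(I)$ be the total length of the ranges that lie between $\min_IM(y)$ and $\max_IM(y)$.

If $I$ starts at time $\sigma$, then
\[
\osc_I\bar M(y)\le3C_y(I)+3\delta M_\sigma(y).
\]
To see this, suppose the left side is positive and let $b=\max(c_y/2,\min_IM(y))$. The left side is at most $2C_y(I)+3\delta b$. Either $b\le M_\sigma(y)$, or $b=c_y/2\le2C_y(I)$.

Having started an interval at $\sigma$, start the next at the first time $k$ with $\sum_yC_y([\sigma,k])>\delta(u_\sigma+\theta)$. On $[\sigma,k)$ the oscillations sum to at most $9\delta(u_\sigma+\theta)$. One of them is that of the clipped $u$, so $u_\sigma+\theta\le3(\min u+\theta)$ and the interval is flat.

By the maximal inequality, $M(y)$ makes $j$ visits to $[b',\infty)$ separated by visits to $[0,b]$ with probability at most $(M_0(y)/b')(b/b')^{j-1}$. Its expected number of crossings of $[b,b']$ is thus at most $2M_0(y)/(b'-b)$. So after any stopping time $\sigma$, the expected total length of all crossings is at most $4Hu_\sigma$.

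Two things follow. The first interval is completed with probability at most $4Hu_0/(\delta\theta)\le u_0\theta^{-5}$. Also, for each $z$, the expected number of completed intervals that start with $u+\theta\in[z,2z)$ is at most $8H/\delta$, by applying the bound at the first such start. Only $O(\log(1/\theta))$ dyadic values $z$ occur. Hence from the start of any interval, $T$ more are completed with probability at most $1/2$.
\end{proof}

From now on adjacency refers to $\Gamma$. A \emph{region} is a connected set $A\subseteq V$ whose complement in $\Gamma$ is connected; $V$ itself is one. The boundary edges of a region form a dual cycle, and so have a cyclic order. By planarity, two disjoint connected sets $a,b$ outside $A$ cannot be met by boundary edges in the order $a,b,a,b$. We call this \emph{non-alternation}. A \emph{walk in $A$} is run until it leaves $A$, and consists of its vertices in $A$.

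\begin{lem}\label{lem:three}
Let the vertices of a region $A$ have nonnegative weights, and fix a walk $\gamma_v$ in $A$ from each $v\in A$. Then at most three of these walks can be deleted so that every remaining component has at most half of the weight.
\end{lem}

\begin{proof}
Suppose not. Put $\gamma_v=\emptyset$ for $v\notin A$. For each vertex $v$ of $\Gamma$, choose a path $p_v$ from $v$ to $t$ within $\gamma_v$ and the complement of $A$. Work modulo $2$. For an edge $vw$, the cycle $p_v+p_w+vw$ bounds two complementary sets of faces. All faces touching the heavy component of $A-\gamma_v-\gamma_w$ lie in one of them. Let $D_{vw}$ be the other.

For a face $F=vwx$, the set $D_{vw}+D_{wx}+D_{xv}+F$ has no boundary. It omits the faces touching the heavy component of $A-\gamma_v-\gamma_w-\gamma_x$, so it is empty. Sum over all faces. Each edge occurs twice, so the set of all faces is empty, a contradiction.
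\end{proof}

\begin{thm}\label{thm:main}
For every fixed $\eps>0$ there is a randomized polynomial-time algorithm for one-evader UME on planar networks, with the target included in the network. It returns sensors of total cost at most $B$ whose expected value of $J$ is at least $1-\eps$ times the optimum. This holds for edge interdiction and for node interdiction. The degree of the polynomial is $O(\eps^{-5})$.
\end{thm}

\emph{Proof:} Take a standard instance. Steps 1--4 give the algorithm and Steps 5--7 analyze it.

\step{Step 1: Random separators.} We build a tree whose root is $V$. Each node $A$ is a region with three \emph{options} for a separator $S_A$. Under each option its children are the components of $A-S_A$. A node is identified by its whole history, so its ancestors and their separators are determined.

A \emph{side} of a node $R$ is an ancestor whose separator is adjacent to $R$. Mark each boundary edge of $R$ by the side containing its outer end, or by $t$. A \emph{corner} is a pair of consecutive boundary edges with different marks. The two edges share their inner end, where the corner is located.

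Let $\lambda$ be a weight on $A$, to be supplied in Step 2. Call a tuple of $c$ walks \emph{balanced} if each component left by deleting them has weight at most $2^{-8}\lambda(A)$ and holds at most half of the corners of $A$. For a suitable absolute constant $c$, repeated use of Lemma \ref{lem:three} finds a balanced tuple in any family that has one walk from each vertex.

Sample a pool of $N^8$ walks in $A$ from each vertex. For a distribution on balanced tuples from the pools, let $e(\gamma)$ be the expected number of uses of $\gamma$. There is a distribution with
\[
\sum_v\ \max_{\gamma\in\mathrm{pool}(v)}N^8e(\gamma)\le c .
\]
Indeed, the left side is the maximum of $\sum y_\gamma e(\gamma)$ over prices $y\ge0$ with average $1$ on each pool. Given such prices, each pool has a walk of price at most $1$, so some balanced tuple costs at most $c$. The minimax theorem gives the distribution, and a linear program of polynomial size finds it.

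Draw $c$ \emph{main} walks from this distribution. Draw also a fresh \emph{spare} walk from the start of a uniformly chosen main walk. Frequencies in a pool have standard deviation at most $N^{-4}$. So for every fixed set $\mathcal X$ of walks,
\begin{equation}\label{eq:bias}
\Pr(\text{some main walk is in }\mathcal X)\le c\max_v\Pr\nolimits_v(\mathcal X)+N^{-2},
\end{equation}
and the same bound holds for the spare. The three options for $S_A$ are the empty set, the union of the main walks, and that union together with the spare. Every walk is attached to the complement of $A$, so the children are regions.

\begin{obs}\label{obs:sides}
Every node has $O(1)$ sides. By non-alternation with the complement of $A$, the edges marked $A$ form at most $c+1$ runs around a child of $A$. So if $S_A\ne\emptyset$, a child has at most half as many corners as $A$, plus $2(c+1)$.
\end{obs}

\begin{obs}\label{obs:atoms}
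With probability $1-N^{-C}$, for any chosen absolute constant $C$, a walk in $A$ has length at most $N^2$ and has the following two properties.
\begin{enumerate}
\item It can be cut into $L^{O(1)}$ time intervals, called \emph{atoms}, such that the law of the edge through which a fresh walk leaves $A$ varies by at most $\eta_0$ in norm as its start ranges over an atom. This holds for both forward and backward fresh walks.
\item For each $r\in A$, it can be cut into $L^{O(1)}$ intervals on each of which $\max\Theta_A(\cdot,r)\le(1+\eta)\min\Theta_A(\cdot,r)+N^{-3}$.
\end{enumerate}
Both follow from Lemma \ref{lem:flat} with $\theta=N^{-4}$ and clipping to $[N^{-8},1]$. For the backward exit law, apply it along backward walks and then use Lemma \ref{lem:rev}. The cuts can be found greedily. Only $N^{O(1)}$ walks will be sampled, and in the negligible event that one of them violates these properties the algorithm returns $\emptyset$.
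\end{obs}

Let $\alpha_A(x)$ be the sub-probability law of the first vertex of $S_A$ that the walk from $x$ visits before leaving $A$. It is zero for $x\notin A$. Define $\beta_A(x)$ likewise for the backward walk. Decomposing at the last visit to $S_A$ gives
\[
\Theta_A(v,y)=\Theta_A(v,\beta_A(y))\qquad(v\in S_A).
\]
By the Markov property, $\alpha_A$ and $\beta_A$ vary by at most $\eta_0$ on an atom of a proper descendant of $A$. They vanish on the separators of its proper ancestors.

\step{Step 2: Bands, and forgetting old separators.} The tree is grown in \emph{bands}. A band has a root $R'$ and a probability weight $\lambda\ge1/(2|R'|)$ on $R'$. A node of weight at most $2^{-\ell}$ is an \emph{end} of the band. Any other node at depth $\lfloor\ell/4\rfloor$ in the band is \emph{abandoned}, and will hold no sensors. The remaining nodes are split by Step 1.

The \emph{far} ancestors of an end $R$ are the proper ancestors of $R'$ that are not sides of $R'$. Let $\boldsymbol\alpha(x)$ and $\boldsymbol\beta(x)$ be the concatenations of $\alpha_A(x)$ and of $\beta_A(x)$ over all far $A$. Call $R$ \emph{thin} if there are $x_1,\dots,x_d\in R$ and coefficients $|c_j(x)|\le1$ with
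\[
\Big\|\boldsymbol\alpha(x)-\sum_jc_j(x)\boldsymbol\alpha(x_j)\Big\|\le\eta\qquad\text{for all }x\in R,
\]
and the same holds for $\boldsymbol\beta$ with some points $y_1,\dots,y_d$ and other coefficients. Here $d$ is an absolute constant, so thinness can be tested by linear programming. A thin end becomes the root of a new band. Other ends are abandoned.

An end has size at most $2^{1-\ell}|R'|$. Hence the whole tree has depth at most $L/2$ and has $N^{O(1)}$ nodes.

\begin{claim}\label{cl:thin}
For every $\lambda$, the union of the non-thin ends of a band has expected weight at most $2^{-\ell/3}$.
\end{claim}

\emph{Justification}: We treat either one of the two directions.

\emph{Arcs.} Assign to each boundary edge of $R'$ an atom containing its outer end, counting $\{t\}$ as an atom. Go around the boundary, starting a new \emph{arc} whenever the atom is disjoint from the first atom of the current arc. Atoms are connected. By non-alternation, no ordered pair of atoms starts two consecutive arcs twice, so there are $K=L^{O(1)}$ arcs.

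For $x\in R'$ let $p(x)\in\mathbb R^K$ be the law of the arc through which the walk from $x$, in the chosen direction, leaves $R'$. The far vector varies by $O(L\eta_0)$ along an arc. So on $R'$ it equals a linear function of $p$, of norm at most $L$, up to an error $O(L\eta_0)$.

It suffices to show that $p(R)$ lies within $O(\eta_0)$ of a subspace of bounded dimension. The far vectors then lie within $O(L\eta_0)$ of such a subspace. Among their nearest points in it, choose a basis of maximum volume for their span, as in \cite{AK}. Cramer's rule bounds the coefficients by $1$, and $R$ is thin.

\emph{Wide walks.} Put $\nu=\eta_0/K$. Call a walk \emph{wide} if the matrix with rows $p(v)$, for $v$ on the walk, has a $5\times5$ minor above $\nu^5$ in absolute value. If it is not wide, take the least $k\le5$ for which all $k\times k$ minors are at most $\nu^k$ in absolute value. The Schur complement of a largest minor of order $k-1$ has entries at most $\nu$. So the rows lie within $\eta_0$ of a subspace of dimension at most $4$.

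Fix a string of options, one for each depth of the band, to be used by all nodes at that depth. We show that it has only $L^{O(1)}$ wide walks, except with probability $L^{O(1)}/N$. Fix a depth and one of the $c+1$ positions, and condition on the earlier depths. This gives independent walks $\gamma_j$ in disjoint regions $A_j$.

Independently, let every vertex of $R'$ choose one step in the chosen direction, conditioned on creating no cycle. In this forest every vertex has a \emph{branch}, which stops or leaves $R'$. The \emph{color} of the branch is the arc through which it leaves. Branches of different colors are disjoint.

A minor of $p$ is the expectation of the same minor of the color indicators. To see this, let $P'$ be the transition matrix inside $R'$. Border $I-P'$ by five columns of one-step exit probabilities and five unit rows. Up to sign, the determinant is $\det(I-P')$ times the minor. Expand it by linearity in the row of each vertex. A choice of steps with a cycle contributes zero, because the rows of the cycle sum to zero. Any other choice contributes its indicator minor. The same expansion shows that $\det(I-P')$ is the probability of no cycle.

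On each wide walk mark the five vertices and five arcs of a large minor. With probability at least $\nu^5$ the five branches have exactly these five colors. In that case call the walk a \emph{rainbow}.

Take two rainbows with the same colors. At most two colors can have the property that the branch of each walk avoids the other walk. Otherwise there is a $K_{3,3}$ minor in the planar graph made of $R'$, one vertex for each arc, and an outer vertex joined to all arcs. One part consists of the two walks and the outer vertex. The other consists of three arc vertices, each extended by its two branches after their last visits to their own walks.

Hence for one of the two rainbows, two of its branches both meet the other rainbow. By averaging, if there are $Z$ rainbows, then some two disjoint branches both meet at least $(Z/K^5-1)/20$ of the $\gamma_j$.

We now bound this number for two disjoint branches $b,b'$ from fixed vertices. Let $h_j(v)$ be the probability that the forward walk from $v$ meets $b'$ before leaving $A_j$. By Wilson's theorem \cite{Wilson}, given $b'$, the branch $b$ is obtained by erasing the loops of an independent walk, run until it meets $b'$, stops or leaves $R'$. When $b$ and $b'$ are disjoint, this walk avoids $b'$.

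A forward walk visits points with $h_j\ge q$ in $k$ different regions, before meeting $b'$, with probability at most $(1-q)^{k-1}$. Lemma \ref{lem:rev} transfers this to backward walks. So with probability $1-N^{-5}$, if $b$ avoids $b'$ then it has such points in $O(L/q)$ regions for each dyadic $q\ge1/N$. In that case $\sum_j\max_{b\cap A_j}h_j=O(L^2)$. The same holds with $b$ and $b'$ exchanged.

A walk that meets both branches meets one of them first. By \eqref{eq:bias}, the expected number of $\gamma_j$ meeting both is therefore $O(L^2)$. Chernoff's bound and a union bound over the starting vertices give $Z=O(K^5L^2)$ with probability $1-1/N$. On the other hand, given the walks, at least a fraction $\nu^5/2$ of the wide ones are rainbows with probability at least $\nu^5/2$. This proves the bound on wide walks.

\emph{Ends.} The ends for the fixed string are disjoint and connected. As there is no $K_{3,3}$ minor, at most one of them is incident with any three given arcs. Similarly, at most two are adjacent to any three given pairwise disjoint atoms of wide separator walks. Set aside these $L^{O(1)}$ ends.

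For any other end $R$, the adjacent atoms of wide walks each intersect one of at most two atoms. Exiting $R$ writes $p(x)$, for $x\in R$, as a combination with nonnegative coefficients of sum at most $1$. Its terms are at most two unit vectors, vectors within $O(\eta_0)$ of two fixed vectors, and rows of $O(1)$ walks that are not wide. This gives the required subspace.

There are at most $3^{\ell/4}$ strings. So with probability $1-N^{-1/2}$ the non-thin ends have total weight at most $3^{\ell/4}L^{O(1)}2^{-\ell}\le2^{-\ell/2}$. This proves the claim.

\medskip
To choose $\lambda$, pick $k\le L^4$ uniformly, grow the band $k$ times, and keep the last copy. Before each round give $x\in R'$ the score $2^j$, where $j$ counts the earlier rounds in which $x$ lay in a non-thin end. Let $\lambda$ be the average of the normalized score and the uniform distribution. By Claim \ref{cl:thin}, the expected total score after $L^4$ rounds would be at most $2n$. Jensen's inequality then bounds the expected final value of $j$ by $L+1$. Thus for \emph{each} $x\in R'$,
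\begin{equation}\label{eq:safe}
\Pr(x\text{ lies in a non-thin end of the kept band})\le2L^{-3}.
\end{equation}

\step{Step 3: Classes and records.} Give $V$ height $0$, and give a child $R$ of $A$ the height $h(R)=h(A)+1+\log_2(\lambda(A)/\lambda(R))$. Since $\lambda\ge1/(2|R'|)$ in each band, all heights are at most $2L$. A node has at most $\sum_{k\le g}3^k2^{g-k}=2^{O(g)}$ descendants within height difference $g$.

A \emph{plan} chooses one option at each node that it reaches. A vertex is \emph{usable} if it lies on a chosen separator. Its \emph{chain} consists of the nodes of the plan that contain it.

Let $g_i=2^{1-i}L$ for $0\le i\le i^*$, where $i^*$ is the last index with $g_i\ge3\ell$. Let $x$ be usable and let $A$ be a node of its chain with $S_A\ne\emptyset$. The \emph{class} of $x$ at $A$ is $0$ if $x\in S_A$. Otherwise it is the largest $i\le i^*$ with $h(A')-h(A)\le g_i$, where $A'$ is the last node of the chain that has $A$ as a side. A small class means that $x$ stays next to $S_A$ for a long time.

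\begin{obs}\label{obs:zoom}
A usable vertex has class at most $i$ at $O(4^i)$ nodes. For $i=i^*$ this holds because $L\le4^{i^*}$. For $i<i^*$, mark the first node of the chain at or past each of the $2^{i+1}$ positive multiples of $g_{i+1}$ in height. Each such $A$ with $x\notin S_A$ is a side of a marked node, and Observation \ref{obs:sides} applies.
\end{obs}

The \emph{$i$-representatives} of $A$ consist of one vertex from each atom of each proper descendant within height difference $g_i$, under all options below $A$.

\begin{obs}\label{obs:reps}
If $x$ has class $i\ge1$ at $A$, then $\alpha_A(x)$ is within $\eta_0$ of a combination of the vectors $\alpha_A(r)$ over $i$-representatives $r$, with nonnegative coefficients of sum at most $1$. The same holds for $\beta_A$. Indeed, either $x\in S_{A'}$, or $x$ lies in a child of $A'$ that is not adjacent to $S_A$. In both cases a walk inside $A$ from $x$ to $S_A$ first visits the separator of a node below $A$ and not below $A'$.
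\end{obs}

Order $S_A$ by first occurrence in the concatenation of its walks, and cut it into intervals called \emph{$i$-cells}. For $i=0$ these are single vertices. For $i\ge1$ we require two things for every $i$-representative $r$. Each cell satisfies the inequality of Observation \ref{obs:atoms}(2), and each cell with more than one vertex has $\alpha_A(r)$-mass at most $\eta$. A common refinement achieves this with $2^{O(g_i)}$ cells.

Put
\[
\delta_i=\eps^2/(i+1)^2,\qquad\theta_i=\eps^616^{-i},\qquad T_i=O(\delta_i^{-2}\log^3(1/\theta_i)).
\]
Here $T_i$ is chosen so that Lemma \ref{lem:flat}, with $\delta_i$ and $\theta_i$, gives $T_i$ flat intervals except with probability $\theta_i^2u_0$.

For each $i$, the node $A$ has two \emph{records}.
\begin{enumerate}
\item The first \emph{charges} the vertices of class $i$. Its \emph{sources} are the vertices of class at most $i$.
\item The second charges the vertices of class less than $i$. Its sources are the vertices of class $i$.
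\end{enumerate}
For each $x$, the source sets of the records charging $x$ partition the usable vertices of $A$.

A record consists of a partition of $S_A$ into at most $2(c+1)(T_i+1)$ intervals of $i$-cells, called \emph{blocks}, and a \emph{load} for each block. The load is meant to bound the potential of the sources on the block. It is taken from the grid
\[
\{0,\infty\}\cup\{\eps^{-1}(1+\eta)^{-k}:k=0,1,\dots\}\cap[N^{-3},\eps^{-1}],
\]
where the intersection applies to the second set. The \emph{charge} of a block is the minimum of its load and $1/\eps$. The charge of the record to $x$ is the integral of the block charges against $\alpha_A(x)$. Let $U(x)$ be the sum of all charges to $x$.

A record takes $O(T_ig_i)$ bits. All records of one node together take $O(\sum_iT_ig_i)=O(\eps^{-5}L)$ bits and have at most $L$ blocks.

\step{Step 4: The dynamic program.} The program chooses a plan, its records, and an integer measure $\mu$ on the usable vertices.

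Within a band, the far ancestors of its root are \emph{forgotten}. The vectors $\boldsymbol\alpha,\boldsymbol\beta$, the coefficients $c_j$ and the points $y_j$ are those of that root. Nothing is forgotten in the first band, and a forgotten ancestor stays forgotten in later bands.

At a node $R$, the records of $R$ and of its unforgotten ancestors are \emph{live}, with one exception. If a proper ancestor $A$ is not a side of $R$, then all usable vertices of $R$ have the same class at $A$. The records of $A$ with smaller index do not concern them, and are not live.

A \emph{label} of a subset of $R$ consists of:
\begin{enumerate}
\item the live records, and for each block a grid number, the \emph{share} of the subset;
\item an integer mass $0\le m\le N^2$;
\item a vector $\mathbf b=\sum_jb_j\boldsymbol\beta(y_j)$, where the $b_j\in[-2m,2m]$ are multiples of $\eta/(dL)$;
\item a function $\psi(x)=\sum_jc_j(x)\psi_j$, where the $\psi_j\in[0,L^2]$ are multiples of $\eta$.
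\end{enumerate}
The vector stands for $\sum\mu(y)\boldsymbol\beta(y)$ over the subset, and $\psi$ for the forgotten charges.

A label has $O(\eps^{-5}L)$ bits. To see this, consider $R$, its sides, and the sides of the roots of the last two bands. These are $O(1)$ nodes. There are at most $\ell/2$ other unforgotten ancestors. Each of them ceases to be a side within its own band, where nodes other than ends differ in height by at most $2\ell$. So only its records of index $i^*$ are live. These take $O(\ell^2T_{i^*})\le L$ bits in total.

For a block $I$ of $A$ and a signed measure $\beta$ on $S_A$, define by linear programming
\[
\kappa(I,\beta,m)=\min\Big\{\max_{v\in I}\Theta_A(v,\beta'):\ \beta'\ge0\text{ on }S_A,\ \|\beta'-\beta\|\le4\eta m\Big\},
\]
with value $\infty$ if there is no such $\beta'$. Shares are always rounded up to the grid. The labels obey the following rules.

(a) A vertex $x\in S_R$ has $m=\mu(x)\le N$ and $\|\mathbf b-m\boldsymbol\beta(x)\|\le2\eta m$. Its share in $I$ is $\kappa(I,m\beta_A(x),m)$ if it is a source of that record, and $0$ otherwise. If $m>0$, the cost of $x$ is paid, and $\psi(x)$ plus the live charges to $x$ must be at most $1+3\eps$.

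(b) The vertices of $S_R$ and the children of $R$ are merged along a fixed balanced binary tree. At a merge, $\psi$ and the common records must agree, while masses, vectors and shares add. A record that is not live in a child has share $0$ there. After the last merge, each block of $R$'s own records must have its load equal to its share. These records are then removed from the label.

(c) An abandoned node has zero mass, vector and shares.

(d) A thin end $R$ has an outer label in the old band and an inner label in the new one. They agree on $m$, and on the records and shares of ancestors that remain unforgotten. On the components forgotten earlier, their vectors differ by at most $4\eta m$. For a newly forgotten $A$, the outer share in $I$ is $\kappa(I,\mathbf b_A,m)$ if the vertices of $R$ are sources, and $0$ otherwise; here $\mathbf b_A$ is the $A$-component of the inner vector. Finally, at every $x\in R$ the inner $\psi$ is at least the outer $\psi$, plus the newly forgotten charges, minus $3L\eta$.

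Each rule involves at most three labels. So the least cost of every label at every node can be computed from the leaves upward with $N^{O(\eps^{-5})}$ checks of polynomial cost. Take an affordable labeling of largest total mass, and return the support $Q$ of $\mu$.

\step{Step 5: Every labeling gives a good sensor set.}

\begin{claim}\label{cl:sound}
$f(Q)\ge(1-O(\eps))|\mu|$.
\end{claim}

\emph{Justification}: The tolerances in (a) and (d) add up over fewer than $L$ bands. So each $\mathbf b$ is within $4L\eta m$ of the vector it stands for, and $U(x)\le1+4\eps$ on $Q$.

Consider a block $I$ of $A$ with finite load and source set $Y$. For each share computed by $\kappa$,, take the positive part of the difference between the true measure on $S_A$ and the minimizer $\beta'$. Let $\rho_I$ be the sum of these. Then
\[
\Theta_A(v,\mu|_Y)\le\mathrm{load}(I)+\Theta_A(v,\rho_I)\quad(v\in I),\qquad|\rho_I|=O(L\eta)\,\mu(A).
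\]
The sum $\rho$ of all the $\rho_I$ has mass $O(L^3\eta)|\mu|$.

Put $u=\Theta(\cdot,\mu)$ and start a walk $X$ at $x\in Q$. Then $u(x)$ is the expectation of $\sum_k\mu(X_k)/\pi(X_k)$. Assign time $k$ to the first node $A$ in the chain of $x$ whose separator has been visited by time $k$. The walk has not left $A$ by then. Given its first vertex $v$ on $S_A$, the terms assigned to $A$ with $X_k\in Y$ have expected sum $\Theta_A(v,\mu|_Y)$.

Let $\sigma$ be the first time at which such a first vertex lies in a block of infinite load, in a record charging $x$. Then $\Pr(\sigma<\infty)\le\eps U(x)\le2\eps$, and
\[
u(x)\le1+4\eps+\Theta(x,\rho)+\E_x[u(X_\sigma);\ \sigma<\infty].
\]
Suppose $u\le m_k+k\Theta(\cdot,\rho)$ on $Q$, for a constant $m_k\ge0$. By \eqref{eq:pot} and the supermartingale property, this holds everywhere. The last display then gives it for $k+1$, with $m_{k+1}=1+4\eps+2\eps m_k$. Starting from $m_0=N^2$ we reach $m_{2L}=1+O(\eps)$. Applying \eqref{eq:pot} again,
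\[
|\mu|\le(1+O(\eps))f(Q)+2L|\rho|,
\]
which proves the claim.

\step{Step 6: Good walks.} It remains to exhibit a labeling of mass close to $\OPT$. The accuracy required of a separator depends on how much of $\mu^*$ stays next to it, and that depends on the separator itself. So we need walks that behave well at all relevant scales at once.

Fix a region $A$ and put $u_A=\Theta_A(\cdot,\mu^*)\le1$. For $S\subseteq A$ define
\[
W(S)=\sum_{x\in A}\mu^*(x)\,\E_x[u_A(X_S);\ S\text{ is visited before leaving }A],
\]
where $X_S$ is the first vertex of $S$ visited. By the supermartingale property, $W$ is monotone in $S$. For a walk $X$ in $A$, let $W_k=W(\{X_0,\dots,X_k\})$, with final value $W_\infty$.

For $i\le i^*$ and a scale $s\in2^{\mathbb Z}$, let $\sigma_{i,s}$ be the first time $k$ with
\[
u_A(X_k)\le\sqrt{W_k/(\theta_is)}.
\]
The part of the walk before this time is its \emph{prefix}; if there is no such time, the prefix is the whole walk. Apply Lemma \ref{lem:flat} to the rest, with parameters $\delta_i,\theta_i$ and $M_k(y)=\mu^*(y)\Theta_A(X_k,y)$, clipping $\Theta_A$ to $[\theta_i/s,1/(\theta_is)]$. Say that $(i,s)$ \emph{fails} if $T_i$ flat intervals do not suffice. Given the past at $\sigma=\sigma_{i,s}$, this has probability at most $\theta_i^2\sqrt{W_\sigma/(\theta_is)}$.

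The walk is \emph{$w$-good} if no pair with $s\ge\theta_i\max(w,W_\infty)$ fails.

\begin{claim}\label{cl:good}
Let $q=1/(10c)$. For each $v\in A$ there is $w(v)\ge0$ such that the walk from $v$ is $w(v)$-good with probability at least $1-2q$, and $\E[W_\infty;\ w(v)\text{-good}]\ge q\,w(v)$.
\end{claim}

\emph{Justification}: Put $D=20^4$ and fix $w>0$. Let $\tau_0=0$ and $z_0=w$. Let $\tau_{j+1}$ be the first time with $W_k>Dz_j$, and let $z_{j+1}=W_{\tau_{j+1}}$. Let $Z_j$ be the sum of $(s/(\theta_iz_j))^{1/4}$ over the failing pairs with $\sigma_{i,s}<\tau_{j+1}$ and $s\ge\theta_iz_j$. Write $\E_j$ for expectation given the past at $\tau_j$.

The pairs with $\sigma_{i,s}<\tau_j$ contribute at most $Z_{j-1}/20$ to $Z_j$. Under $\E_j$ the other pairs contribute at most
\[
\sum_i\sum_{s\ge\theta_iz_j}\theta_i\sqrt D\,\big(s/(\theta_iz_j)\big)^{-1/4}=O(\eps^6).
\]
If $\tau_{j+1}=\infty$ and $Z_j<1$, the walk is $w$-good. Taking $j=0$ gives
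\begin{equation}\label{eq:good1}
\Pr(\text{not }w\text{-good})\le\Pr(W_\infty>Dw)+O(\eps^6).
\end{equation}

Call $j$ \emph{healthy} if $\tau_j<\infty$ and $\E_jZ_j\le1/100$. Then with conditional probability at least $0.9$ we have $\E_{j+1}Z_j\le1/10$. In that event either $\tau_{j+1}=\infty$ and the walk is $w$-good, or $j+1$ is healthy.

Since $W$ is bounded and $z_{j+1}>Dz_j$, backward induction shows that $\E_j[W_\infty;\ w\text{-good}]\ge0.9z_j$ for every healthy $j\ge1$. Markov's inequality for $\E_1Z_0$ now gives
\begin{equation}\label{eq:good2}
\E[W_\infty;\ w\text{-good}]\ge0.9\,Dw\,\big(\Pr(W_\infty>Dw)-O(\eps^6)\big).
\end{equation}

Let $w(v)$ be the least $w\ge0$ with $\Pr(W_\infty>Dw)\le q$. If it is positive, use \eqref{eq:good1} at $w(v)$ and \eqref{eq:good2} at $w(v)/2$. If it is zero, note that almost surely nothing fails when $W_\infty=0$. This proves the claim.

\medskip
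Consider the following plan. At each node choose the empty separator, unless every main walk is $w(v)$-good for its own start $v$. In that case take the main walks, and add the spare if it too is good.

By \eqref{eq:bias}, the empty separator is chosen with probability at most $1/4$. A band ends after at most $\lceil\ell/8\rceil$ nonempty separators. Chernoff's bound and \eqref{eq:safe} show that each vertex is usable with probability at least $1-L(e^{-\Omega(\ell)}+2L^{-3})\ge1-\eps$.

Write $W_A=W(S_A)$. Let $w_A$ be the largest $w(v)$ over the starts of the main walks, or $0$ if $S_A=\emptyset$. The strong Markov property gives
\[
u_A(x)=u_R(x)+\alpha_A(x)\cdot u_A ,
\]
where $R$ is the child containing $x$, and the first term is absent if $x\in S_A$. Summing along chains,
\begin{equation}\label{eq:tele}
\sum_{A\ni x}\alpha_A(x)\cdot u_A\le1,\qquad\sum_AW_A\le\OPT,\qquad\E\sum_Aw_A=O(\OPT).
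\end{equation}
The last bound is the purpose of the spare. Given that the main walks are taken, Claim \ref{cl:good} shows that $W_A$ has conditional expectation at least $q\,w_A/c$.

\step{Step 7: A heavy labeling exists.}

\begin{claim}\label{cl:complete}
The largest mass of an affordable labeling has expectation at least $(1-O(\eps))\OPT$.
\end{claim}

\emph{Justification}: Use the plan of Step 6. Let $P_{A,i}$ be the set of usable vertices of class at most $i$ at $A$. If $\mu^*(P_{A,i})>0$, let $s=s_{A,i}$ be this mass rounded up to a power of two. Pairs $(A,i)$ of mass zero are ignored. By Observation \ref{obs:zoom},
\begin{equation}\label{eq:zoom}
\textstyle\sum_As_{A,i}=O(4^i)\,\OPT .
\end{equation}

\emph{Discarding.} Discard the vertices that are not usable. If $(i,s)$ fails for a walk of $S_A$, discard all of $P_{A,i}$. Goodness then gives $s<\theta_i(w_A+W_A)$. By \eqref{eq:tele}, the expected loss so far is $O(\eps)\OPT$.

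Otherwise each walk of $S_A$ splits into a prefix and at most $T_i$ flat intervals. On a flat interval, the clipped maxima of $\mu^*(y)\Theta_A(\cdot,y)$ over $y\in P_{A,i}$ sum to $O(1)$. Discard every $y\in P_{A,i}$ for which $\Theta_A(\cdot,y)$ reaches $1/(\theta_is)$ on some flat interval. This loses $O(T_i\theta_is)$, which sums to $O(\eps)\OPT$ by \eqref{eq:zoom}. For any set $Y\subseteq P_{A,i}$ of remaining vertices, and any $v$ in a flat interval $I$,
\begin{equation}\label{eq:env}
\sum_{y\in Y}\mu^*(y)\max_I\Theta_A(\cdot,y)\le\Theta_A(v,\mu^*|_Y)+O(\delta_i)u_A(v)+O(\theta_i).
\end{equation}

\emph{Prefixes.} A prefix has mass $O(\theta_is)$ under $\sum_x\mu^*(x)\alpha_A(x)$. Indeed, its vertices $X_k$ with $W_k\in(z/2,z]$ have $u_A>\sqrt{z/(2\theta_is)}$, and the integral of $u_A$ over them is at most $z$. So their mass is at most $\sqrt{2z\theta_is}$. Vertices with $W_k=0$ likewise have mass zero. Since $u_A\le1$, we have $W_k<\theta_is$ on the prefix, and we sum over dyadic $z$.

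\emph{Blocks.} The prefixes and flat intervals cut the ordered set $S_A$ into intervals. Make each $i$-cell that straddles a cut into its own block. Group the other cells according to the interval containing them. Use these blocks for both records of index $i$. Where $P_{A,i}$ was discarded or has mass zero, use a single block.

Let $\mu\le\mu^*$ be any integer measure on the remaining vertices. By thinness we can round the coefficients vertex by vertex and add them, so that every $\mathbf b$ is within $2\eta m$ of its true value. This determines the shares and loads. A share passes through $O(L^2)$ roundings, which cost a factor $1+\eps/4$ and an additive $O(N^{-2})$.

We bound the charge at $v\in S_A$, before this rounding, for a record with remaining sources $Y$. There are four cases.
\begin{enumerate}
\item The block lies in a flat interval. Take $\beta'$ to be the true measure in each use of $\kappa$. The bound is \eqref{eq:env}.
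\item The block lies in a prefix. Use the bound $1/\eps$.
\item The block is a straddling cell in the first record. Use $1/\eps$ again. A charged vertex $x$ has class $i\ge1$, so Observation \ref{obs:reps} shows that the cell has $\alpha_A(x)$-mass at most $2\eta$.
\item The block is a straddling cell in the second record. Now the sources have class $i\ge1$. Form $\beta'$ by replacing each $\beta_A(y)$ with its combination of representatives. The definition of cells gives the bound
\[
(1+\eta)\big(\Theta_A(v,\mu^*|_Y)+\Theta_A(v,\rho_{A,i})\big)+N^{-2}.
\]
Here $\rho_{A,i}$ is the $\mu^*$-weighted sum of the positive parts of the replacement errors, so $|\rho_{A,i}|\le\eta_0\mu^*(Y)$.
\end{enumerate}

The source sets of the records charging $x$ are disjoint. So by \eqref{eq:tele}, every remaining $x$ in the support of $\mu^*$ has
\[
U(x)\le(1+\eps/2)\big(1+\Delta(x)+\Theta(x,\rho)\big).
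\]
Here $\rho=\sum\rho_{A,i}$ has mass at most $L\eta_0\OPT$, and $\Delta$ collects the other error terms. Neither depends on $\mu$. By \eqref{eq:tele} and \eqref{eq:zoom},
\[
\sum_x\mu^*(x)\Delta(x)\le\sum_{A,i}O\Big(\delta_iW_A+\frac{\theta_is_{A,i}}{\eps}\Big)+O\Big(\frac{L^2\eta}{\eps}\Big)\OPT=O(\eps^2)\,\OPT .
\]

Discard the vertices with $\Delta>\eps$, which loses $O(\eps)\OPT$. Discard also $Z=\{x:\Theta(x,\rho)>\eps\}$. By \eqref{eq:pot} and the maximal inequality, $\mu^*(Z)\le f(Z)\le|\rho|/\eps\le\eps\OPT$.

Let $\mu=\lfloor\mu^*\rfloor$ on what is left. Rounding loses at most $n\le2\eps\OPT$. The support is affordable, and $U\le1+2.6\eps$ on it.

Finally, in each band let $\psi_j$ be the true forgotten charge to $x_j$, rounded to a multiple of $\eta$. All usable vertices of the band root have the same class at each forgotten ancestor. So the forgotten charge is a linear function of $\boldsymbol\alpha(x)$, which we use for all $x$ in the root. Its coefficients are $O(\eps^{-1}\log L)$, and by thinness $\psi$ is within $L\eta$ of it. Rules (a)--(d) are now all satisfied, which proves the claim.

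\medskip
Claims \ref{cl:sound} and \ref{cl:complete} give $\E f(Q)\ge(1-O(\eps))\OPT$. Lemma \ref{lem:std} and a rescaling of $\eps$ complete the proof of Theorem \ref{thm:main}. \qed

\section{UME with $2$ evaders is APX-hard on planar networks}

The following short complement adapts the vertex cover reduction of \cite{GA}. It uses the fact that two different evaders can cross at a node without exchanging routes.

\begin{thm}
UME with two evaders, unit costs and efficiencies in $\{0,1\}$ is APX-hard on planar networks, with the target included in the network.
\end{thm}

\begin{proof}
Vertex Cover is APX-hard on cubic graphs \cite{AlK}. Given a cubic graph with $m$ edges, draw a grid with a row for each edge $e$ and a column for each incidence $(v,e)$. Keep the three columns of $v$ consecutive, and join them below the grid at a node $v$. Join these nodes and the right ends of the rows to $t$. The network is planar.

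Evader 1 walks down a uniformly random column, and evader 2 walks along a uniformly random row. Both then go to $t$, and each has weight $1/2$. Sensors have efficiency $1$ at the nodes $v$ and at the crossings $x_{v,e}$ of column $(v,e)$ with row $e$, and efficiency $0$ elsewhere. For edge interdiction, expand each such node into an edge. This preserves planarity because its incoming edges are consecutive.

The routes correspond to the edges of the graph in which each $e=vv'$ is replaced by the path $v,x_{v,e},x_{v',e},v'$. Covers of this graph of size $B'+m$ convert to and from covers of the original of size $B'$.

Suppose the original has a cover of size $B'$, so that $B'\ge m/3$. Then budget $B'+m$ allows capture with probability $1$. A solution of value at least $1-\eps$ misses at most $4\eps m$ routes. Adding one sensor for each gives a cover of the original of size at most $(1+12\eps)B'$.
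\end{proof}

\section{Discussion}

On planar networks, one evader admits a randomized approximation scheme and two evaders do not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With general costs the one-evader problem is still NP-hard, since it contains Knapsack on a star.

Theorem \ref{thm:main} also applies when the evader has a single starting node and only $G-t$ is planar. Reversing the circulation in Lemma \ref{lem:std}, before adding source mass, exchanges the roles of source and target. The proof does not cover a distributed source together with a target that destroys planarity, as in the networks of \cite{GA}.

It remains to determine whether the scheme extends to those networks, or to all networks excluding a fixed minor. The degree of the polynomial is far too large for practice, and it would be interesting to make it independent of $\eps$.

\end{document}
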